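# Peak Age-of-Information in Networks of Lossy Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age and the peak age-of-information (PAoI) of Poisson updates crossing a Jackson network with independent packet losses and no retransmissions. Each node serves its freshest packet preemptively and keeps the stale ones as backups. For every topology and load, we show that the stationary age and the backlog of still-useful packets are jointly distributed as the first delivery time of the initially empty network and the backlog that this delivery leaves. This determines the peak age distribution. For stable networks we obtain exact tail asymptotics. If no node is overloaded, the average age is at most $\alpha+\beta+\sqrt{\pi\alpha\beta}$, where $\alpha$ is the mean time between surviving updates and $\beta$ is their mean total service time. On a line with no overloaded node, the average age is therefore within a factor $1+\sqrt\pi/2$ of that of a scheduler that knows all losses in advance, and this constant is sharp. For lines that lose packets only on the last hop, we give the age and peak age distributions as explicit series of determinants.

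## I. Introduction

Status updates often pass through several relays before they reach a monitor, and any relay may lose them. Without retransmissions, an older update is useful as insurance, since it may get through when the newer ones do not. Freshness at the monitor is measured by the *age-of-information* (AoI) [2] and by the mean height of its peaks, the *peak age-of-information* (PAoI) [3].

Chen and Huang [1] compute the PAoI of a single lossy $M/M/1$ queue under a Last-Come-First-Served (LCFS) policy that keeps stale packets. Dogan and Akar [4] obtain age and peak age distributions for a bufferless server with errors. For multi-hop networks with exponential links and no losses, Bedewy, Sun and Shroff [5] prove that preemptive Last-Generated-First-Served (LGFS) scheduling is age-optimal. Yates [6] finds the resulting age distribution on a line, and [7] treats general memoryless networks of preemptive nodes. Sinha et al. [8] give a recursion for the PAoI of a lossless line. Overtake-free networks are studied in [9], and [10] bounds the average age in Jackson networks with finite buffers.

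The analyses in [6]–[8] use the fact that only the freshest packet at a node matters. This fails once packets can be lost, because every buffered packet may then become informative. To our knowledge, the policy of [1] has not been analyzed in a network. We ask what freshness it achieves there, and how much the stale packets are worth.

We first show that both age metrics can be read from one experiment: start the network empty, ignore time stamps, and wait for the first delivery (Theorem 1). If a single node feeds the destination, then

$$\text{PAoI}=\mathbb E\{\text{first delivery time}\mid\text{that node is still busy just afterwards}\}.$$

That the age alone is a first delivery time is a standard consequence of stationarity; see, e.g., [11], where PAoI is then computed from a separate tagged-packet chain. Our contribution is a joint identity for age and backlog, which eliminates the tagged packet. It rests on an exact formula for the joint law of a lowest-priority packet and all the queue lengths. Balázs and Nagy [12] give related formulas for the position of a second-class particle and the occupation of its site. The identity also resembles the shift invariance of integrable models [13], but it holds for arbitrary routing.

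Next we find the age tail of a stable network (Theorem 2), and deduce bounds that depend on only two parameters whenever no node is overloaded (Theorem 3). We then solve lines with last-hop loss explicitly (Theorem 4). Finally, on a line with no overloaded node, we show that not knowing the losses costs at most the sharp factor $1+\sqrt\pi/2$ in average age (Theorem 5). In contrast, discarding stale packets can cost a factor of at least order $\sqrt m$ on $m$ hops, although it costs less than $2$ in a single queue.

Section II gives the model. Sections III and IV treat general networks, and Sections V and VI treat lines. Section VII evaluates the formulas, and Section VIII concludes.

## II. System Model

There are $m$ nodes with unlimited buffers. Updates enter node $i$ as a Poisson process of rate $\gamma_i$, independently across nodes, and $\lambda\triangleq\sum_i\gamma_i$. Node $i$ has one exponential server of rate $\mu_i>0$. After service there, a packet independently

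- moves to node $j$ with probability $r_{ij}$,
- is delivered with probability $p_i$, or
- is lost with probability $\ell_i=1-p_i-\sum_jr_{ij}$.

Packets are never copied. We assume that every node is reachable from the source, that every route ends almost surely, and that a route ends in delivery with probability $p>0$.

Each node uses LGFS: it preemptively serves the packet with the latest generation time and keeps the others. For $m=1$ and $r_{11}=0$, this is LCFS with preemptive priority as in [1].

Let $\lambda_i$ be the nominal flow through node $i$, and $h_i$ the probability that a route starting at $i$ ends in delivery:

$$\lambda_j=\gamma_j+\sum_i\lambda_ir_{ij},\qquad h_i=p_i+\sum_jr_{ij}h_j.$$

Define

$$\sigma\triangleq p\lambda=\sum_i\lambda_ip_i,\qquad \alpha\triangleq\frac1\sigma,\qquad \beta\triangleq\sum_i\frac{\lambda_ih_i}{\sigma\mu_i}.$$

A packet whose route ends in delivery visits node $i$ on average $\lambda_ih_i/\sigma$ times, so $\beta$ is its mean total service time. The network is *stable* if $\lambda_i<\mu_i$ for all $i$. Node $i$ is *overloaded* if $\lambda_i>\mu_i$.

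We construct the system from Poisson clocks. Node $i$ has a clock of rate $\mu_i$, and each tick carries an independent routing outcome, which is applied to the freshest packet present, if there is one. A packet's trajectory then depends only on its entry node and on events after its generation. The system is therefore well defined for all $t\in\mathbb R$, and is stationary and ergodic at any load.

The age $\Delta(t)$ is the time since the generation of the freshest delivered packet. A delivery is *informative* if it lowers the age. We write:

- $\Delta$ for the stationary age, and $A_{av}\triangleq\mathbb E\{\Delta\}$;
- $\nu$ for the rate of informative deliveries;
- $\Delta_P$ for the age just before a typical informative delivery, and $A_P\triangleq\mathbb E\{\Delta_P\}$ for the PAoI;
- $N=(N_1,\dots,N_m)$ for the *useful backlog*, where $N_i$ counts the packets at node $i$ that are fresher than every delivered packet, at the instant when $\Delta$ is observed.

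Let $Q(x)\in\mathbb Z_+^m$ count, at time $x\ge0$, the packets generated after time $0$. They never wait for older packets, so $Q$ is the right-continuous queue-length process of an ordinary Jackson network started empty. Let $T$ be its first delivery time. From any state, the probability of a delivery within one time unit is bounded below, so $T$ has finite moments. Since $\Delta(x)>x$ exactly when $T>x$,

$$\mathbb P(\Delta>x)=\mathbb P(T>x).\tag{1}$$

We will use the following standard comparison.

**Lemma 1.** *With the clocks and routing outcomes fixed, deleting arrivals cannot increase any queue length or create a delivery.*

*Proof.* Use induction over events. A tick that acts in the smaller system acts identically in the larger one. If it acts only in the larger one, that node held strictly more packets there, so the ordering is preserved. ∎

*Remark.* LGFS minimizes $\mathbb P(\Delta(t)>x)$ among policies that do not copy packets or foresee ticks or routing outcomes. The argument is a coupling in the spirit of [5]. Give each node an i.i.d. list of routing outcomes, used in order by the packets generated after $t-x$. By induction, LGFS has given these packets at least as many services at every node as any other policy. Indeed, if the two counts agree at a node, LGFS has received at least as many such packets there, and it serves one whenever the other policy does. Its first delivery therefore comes no later.

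## III. PAoI in a General Network

Add a *tagged* packet at time $0$, entering node $i$ with probability $\gamma_i/\lambda$. It has lower priority than every packet counted by $Q$ and does not affect them. Let $\tau\le\infty$ be its delivery time. It is informative exactly when $\tau<T$. In that case the next peak occurs at time $T$ and has height $T$.

### A. Analyzing a Tagged Packet

For $q\in\mathbb Z_+^m$, define

$$\begin{aligned}
P_x(q)&\triangleq\mathbb P(T>x,\ Q(x)=q),\\
u_{j,x}(q)&\triangleq\lambda\,\mathbb P(T>x,\ Q(x)=q,\ \text{the tagged packet is at node }j\text{ at time }x),\\
v_x(q)&\triangleq\lambda\,\mathbb P(T>x,\ Q(x)=q,\ \tau\le x).
\end{aligned}$$

As in Massey's treatment of Jackson networks [14], we use shift operators on $\ell^1(\mathbb Z_+^m)$. With $e_i$ the $i$-th unit vector, let

$$(a_i\psi)(q)=\psi(q+e_i),\qquad (c_i\psi)(q)=\psi(q-e_i)\mathbf 1\{q_i\ge1\},\qquad (\Pi_i\psi)(q)=\psi(q)\mathbf 1\{q_i=0\}.$$

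The $a_i$ commute with one another, and

$$a_ic_j-c_ja_i=\mathbf 1\{i=j\}\,\Pi_i.\tag{2}$$

Finally, let

$$B_j\triangleq\gamma_jI+\sum_i\mu_ir_{ij}a_i-\mu_ja_j,\qquad D\triangleq\sum_i\mu_ip_ia_i.$$

The equation $B_j\psi=0$ is the partial balance equation of node $j$. The next lemma says that the amount by which $P_x$ violates it is exactly the law of the tagged packet.

**Lemma 2.** *For all $x\ge0$ and all $j$, we have $u_{j,x}=B_jP_x$ and $v_x=DP_x$.*

*Proof.* The forward equation for $Q$, killed at its first delivery, is $\dot P_x=LP_x$, where $P_0$ is the unit mass at $0$ and

$$\begin{aligned}
L&=\sum_j\gamma_j(c_j-I)+\sum_i\mu_i\Big(\sum_jr_{ij}c_j+\ell_iI-c_i\Big)a_i\\
&=\sum_jc_jB_j+\sum_i\mu_i\ell_ia_i-\lambda I.
\end{aligned}$$

Each $B_j$ commutes with $a_i$, so (2) gives $a_iL=La_i+\Pi_iB_i$. Taking linear combinations,

$$B_jL=LB_j+\sum_i\mu_ir_{ij}\Pi_iB_i-\mu_j\Pi_jB_j,\qquad DL=LD+\sum_i\mu_ip_i\Pi_iB_i.\tag{3}$$

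The tagged packet leaves node $i$ at rate $\mu_i$ when $Q_i=0$, and does not move otherwise. Its moves leave $Q$ unchanged. Hence

$$\begin{aligned}
\dot u_{j,x}&=Lu_{j,x}+\sum_i\mu_ir_{ij}\Pi_iu_{i,x}-\mu_j\Pi_ju_{j,x},& u_{j,0}&=\gamma_jP_0,\\
\dot v_x&=Lv_x+\sum_i\mu_ip_i\Pi_iu_{i,x},& v_0&=0.
\end{aligned}$$

By (3), the functions $B_jP_x$ and $DP_x$ solve the same system. They have the same initial values, because $a_iP_0=0$. All the operators are bounded on $\ell^1$, so the solution is unique. ∎

### B. Computing PAoI

Define the delivery rate just after the first delivery,

$$W\triangleq\sum_j\mu_jp_j\mathbf 1\{Q_j(T)\ge1\},$$

and write $\langle\psi\rangle\triangleq\sum_q\psi(q)$.

**Theorem 1.** *For every network of Section II, at any load,*

$$(\Delta,N)\overset{d}{=}(T,Q(T)).\tag{4}$$

*The age has density $f(x)=\langle DP_x\rangle$. The peak age has density $g(x)/\nu$, where $g(x)=\langle D^2P_x\rangle$. Moreover,*

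$$\nu=\mathbb E\{W\},\qquad A_{av}=\mathbb E\{T\},\qquad A_P=\frac{\mathbb E\{TW\}}{\mathbb E\{W\}}.\tag{5}$$

*If $p_i=0$ for all $i\ne m$, then $\Delta_P$ is distributed as $T$ conditioned on $Q_m(T)\ge1$.*

*Proof.* We use Mecke's formula [15]: the expected sum of a nonnegative function over the generated packets equals $\lambda$ times the time integral of its expectation for an added packet.

A packet generated at time $-x$ determines $\Delta(0)$ exactly when it has been delivered by time $0$ and no later packet has. The later packets still in the network then form $N$. Thus

$$\mathbb P(\Delta\in dx,\ N=q)=v_x(q)\,dx.$$

The first delivery comes from node $i$ and leaves state $q$ exactly when a delivering tick of node $i$ finds state $q+e_i$. Thus

$$\mathbb P(T\in dx,\ Q(T)=q)=(DP_x)(q)\,dx.$$

Lemma 2 equates the two expressions. This proves (4) and the formula for $f$.

Now associate each informative packet with the peak that follows its delivery. By Mecke's formula and the ergodic theorem, peaks with height in $dx$ occur at rate

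$$\lambda\,\mathbb P(\tau<T,\ T\in dx)=\sum_j\mu_jp_j\sum_{q:\,q_j\ge1}v_x(q)\,dx=\langle Dv_x\rangle\,dx.\tag{6}$$

Substituting $v_x=DP_x$ shows that this rate is $g(x)\,dx=\mathbb E\{W;\,T\in dx\}$. Its integral is $\nu$, which is positive because $\mathbb P(\tau<T)>0$. The remaining claims follow. ∎

*Remark.* For the single queue of [1], the Laplace transform of $P_x(q)$ at $s>0$ is summable in $q$ and satisfies a second-order recurrence. It is therefore proportional to $z^q$, where

$$z=\frac{2\lambda}{s+\lambda+\mu+\sqrt{(s+\lambda+\mu)^2-4\lambda\mu(1-p)}}.$$

So $D$ acts as multiplication by $\zeta=p\mu z$, and $f$ and $g$ have transforms $\zeta/(s+\zeta)$ and $\zeta^2/(s+\zeta)$. With $R\triangleq\sqrt{(\mu-\lambda)^2+4\lambda\mu p}$, this gives

$$A_{av}=\frac{\lambda+\mu+R}{2p\lambda\mu},\qquad A_P=A_{av}+\frac1R.\tag{7}$$

The second expression is the preemptive LCFS formula of [1], after substituting $\tilde p=(\lambda-\mu+R)/(2\lambda)$ there. In this form it is visibly symmetric in $\lambda$ and $\mu$. Section V extends this symmetry to lines with last-hop loss.

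## IV. Tails and Topology-Free Bounds

We begin with two inequalities that hold at any load.

**Lemma 3.** *For $0\le x\le y$,*

$$f(y)\le\nu\,\mathbb P(\Delta_P>x)\le\sigma\,\mathbb P(\Delta>x).$$

*In particular, $\nu\le\sigma$ and $1/\nu\le2A_{av}$.*

*Proof.* By (6), the middle term is $\lambda\mathbb P(\tau<T,\,T>x)$. This is at least $\lambda\mathbb P(\tau\le y<T)=f(y)$.

The tagged packet moves only at ticks that $Q$ does not use, so its route can be drawn independently of $Q$. The event $\tau<T$ requires this route to end in delivery. The middle term is therefore at most $\lambda p\,\mathbb P(T>x)$.

Taking $x=0$ gives $f\le\nu\le\sigma$. A nonnegative random variable with density at most $\nu$ has mean at least $1/(2\nu)$. ∎

### A. Analyzing the Reversed Network

**Theorem 2.** *If the network is stable, then $e^{\sigma x}\mathbb P(\Delta>x)$ is nondecreasing in $x$. It starts at $1$ and converges to*

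$$C\triangleq\prod_i\Big(1+\frac{\lambda_ih_i}{\mu_i-\lambda_i}\Big).$$

*Moreover, $\mathbb P(\Delta_P>x)\sim(\sigma/\nu)\,Ce^{-\sigma x}$ as $x\to\infty$.*

*Proof.* The total queue lengths have stationary law $\pi(q)=\prod_i(1-\rho_i)\rho_i^{q_i}$, where $\rho_i=\lambda_i/\mu_i$. The time reversal of the stationary process is a Jackson network with the same service rates [16, Ch. 2]. In it, a packet leaving node $j$ moves to node $i$ with probability $\lambda_ir_{ij}/\lambda_j$, and exits with probability $\gamma_j/\lambda_j$.

Since $\pi(q+e_i)\mu_i=\pi(q)\lambda_i$, deliveries from node $i$ reverse into Poisson arrivals of rate $\lambda_ip_i$, which we call *red*. Losses at node $i$ reverse into independent Poisson arrivals of rate $\lambda_i\ell_i$. Red arrivals have total rate $\sigma$.

Consider the event that the stationary network is empty at time $0$ and makes no delivery in $[0,x]$. Computing its probability in both time directions gives

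$$\pi(0)\,\mathbb P(T>x)=e^{-\sigma x}\,\mathbb P(\hat Q_x=0).\tag{8}$$

Here $\hat Q_x$ is the state reached by starting the reversed network from $\pi$ and running it for time $x$ without red arrivals.

We can realize $\hat Q_x$ as the state at time $0$ of the stationary reversed network, after deleting its red arrivals in $(-x,0]$. By Lemma 1, $\hat Q_x$ is then nonincreasing in $x$. It stops changing once $x$ exceeds the time since the unmodified network was last empty. Its limit is the stationary state of the reversed network without red arrivals.

The flows of that network are $\lambda_i(1-h_i)$, because these solve its traffic equations:

$$\lambda_i\ell_i+\sum_j\lambda_j(1-h_j)\frac{\lambda_ir_{ij}}{\lambda_j}=\lambda_i\Big(1-p_i-\sum_jr_{ij}h_j\Big)=\lambda_i(1-h_i).$$

Hence $\mathbb P(\hat Q_x=0)$ increases to $\prod_i(1-\rho_i(1-h_i))=C\pi(0)$. With (1) and (8), this proves the claim for $\Delta$.

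For $\Delta_P$, average the first inequality of Lemma 3 over $y\in[x,x+\varepsilon]$. This gives

$$\frac1\varepsilon\Big(1-\frac{\mathbb P(\Delta>x+\varepsilon)}{\mathbb P(\Delta>x)}\Big)\le\frac{\nu\,\mathbb P(\Delta_P>x)}{\mathbb P(\Delta>x)}\le\sigma.$$

The left side tends to $(1-e^{-\sigma\varepsilon})/\varepsilon$ as $x\to\infty$. Now let $\varepsilon\to0$. ∎

### B. Bounding Age and PAoI

The constant $C$ diverges when a node with $h_i>0$ approaches critical load. Comparing with a slower source removes this divergence.

**Theorem 3.** *If $\lambda_i\le\mu_i$ for all $i$, then*

$$\mathbb P(\Delta>x)\le\exp\Big(-\frac{(\sqrt x-\sqrt\beta)^2}{\alpha}\Big),\qquad x\ge\beta.\tag{9}$$

*Consequently,*

$$A_{av}\le\alpha+\beta+\sqrt{\pi\alpha\beta},\qquad A_P\le4(\alpha+\beta).\tag{10}$$

*Proof.* Keep each generated packet independently with probability $\theta\in(0,1)$. By Lemma 1, this can only increase $T$. The thinned network is stable, with flows $\theta\lambda_i$ and the same $h_i$. Since $\mu_i-\theta\lambda_i\ge(1-\theta)\mu_i$, Theorem 2 gives

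$$\mathbb P(\Delta>x)\le e^{-\theta\sigma x}\prod_i\Big(1+\frac{\theta\lambda_ih_i}{(1-\theta)\mu_i}\Big)\le\exp\Big(-\theta\sigma x+\frac{\theta\sigma\beta}{1-\theta}\Big).$$

For $x>\beta$, the choice $\theta=1-\sqrt{\beta/x}$ gives (9). The case $x=\beta$ is trivial.

Let $\xi$ be exponential with mean $1$. Inequality (9) says that $\Delta$ is stochastically at most $(\sqrt\beta+\sqrt{\alpha\xi})^2$. Since $\mathbb E\sqrt\xi=\sqrt\pi/2$, the bound on $A_{av}$ follows. In particular, $A_{av}\le2(\alpha+\beta)$.

Put $c=\ln(\sigma/\nu)\ge0$. By Lemma 3 and (9), $\Delta_P$ is stochastically at most

$$\big(\sqrt\beta+\sqrt{\alpha(\xi+c)}\big)^2\le3\beta+\tfrac32\alpha(\xi+c).$$

The inequality $\ln w\le1+w/e^2$ and Lemma 3 give

$$\alpha c\le\alpha+\frac1{e^2\nu}\le\alpha+\frac{4(\alpha+\beta)}{e^2}.$$

Therefore $A_P\le(3+6/e^2)(\alpha+\beta)<4(\alpha+\beta)$. ∎

Section VI shows that (9) and the bound on $A_{av}$ are asymptotically attained. We do not claim that the constant $4$ is optimal.

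## V. PAoI on a Line with Last-Hop Loss

In a *line*, every packet enters node $1$ and visits nodes $1,\dots,m$ in order until it is lost or delivered. In this section only the last transmission can fail, so $p_m=p$. The rates are arbitrary.

Let $G_k$ be the time of the $k$-th service completion at node $m$ in the initially empty line. Losses do not affect $Q$ here. Hence $T=G_K$, where $K$ is independent of $Q$ and $(G_k)$, and $\mathbb P(K=k)=p(1-p)^{k-1}$.

Let $F$ be the distribution function of a sum of independent exponentials with rates $\lambda,\mu_1,\dots,\mu_m$. On $[0,\infty)$, let $F^{(r)}$ be its $r$-th derivative for $r\ge0$, and its $|r|$-fold integral from $0$ for $r<0$.

### A. Analyzing the Departure Process

The next formula is of the type found by Schütz [17] and Johansson [18]. We include a proof for unequal exponential rates.

**Lemma 4.** *For $0\le y_1\le\dots\le y_k$,*

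$$\mathbb P(G_1\le y_1,\dots,G_k\le y_k)=\det\big[F^{(j-i)}(y_j)\big]_{i,j=1}^k.$$

*Proof.* Regard the source as a server of rate $\lambda$ that holds all packets at time $0$, and use induction on the number of servers. With no servers, all times are $0$ and $F\equiv1$. The matrix is then triangular with determinant $1$.

Suppose that the formula holds for times $X_1,\dots,X_k$ and a function $F$. Append a server of rate $\mu$. Its completion times are $Y_j=\max(Y_{j-1},X_j)+S_j$, where $Y_0=0$ and the $S_j$ are independent exponentials. The new function $\tilde F$ satisfies $\tilde F(0)=0$ and

$$\tilde F^{(r)}+\mu^{-1}\tilde F^{(r+1)}=F^{(r)},\qquad r\in\mathbb Z.$$

For $0\le r\le k$, let $\Psi_r(z_1,\dots,z_k)$ be the determinant of the lemma, evaluated at $z$, with $\tilde F$ in the first $r$ columns and $F$ in the others. For $r\ge1$:

1. $\Psi_{r-1}=\Psi_r+\mu^{-1}\partial_r\Psi_r$, by linearity in column $r$.
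2. $\Psi_r=0$ when $z_1=0$, because the first column vanishes.
3. $\partial_j\Psi_r=0$ when $j<r$ and $z_j=z_{j+1}$, because two columns coincide.

Set $z_{k+1}=\infty$ and $z_j=(y_j\wedge z_{j+1})-S_j$. The event $\{Y_j\le y_j\ \forall j\}$ equals $\{X_j\le z_j\ \forall j\}$. Given the $S_j$, its probability is $\Psi_0(z)\mathbf 1\{z_1\ge0\}$. We claim that averaging this over $S_1,\dots,S_r$ gives

$$\Psi_r(y_1\wedge z_{r+1},\dots,y_r\wedge z_{r+1},z_{r+1},\dots,z_k)\,\mathbf 1\{z_{r+1}\ge0\}.\tag{11}$$

Assume (11) for $r-1$, and put

$$H(w)=\Psi_r(y_1\wedge w,\dots,y_{r-1}\wedge w,\,w,\,z_{r+1},\dots,z_k).$$

If $j<r$ and $y_j>w$, then arguments $j$ and $j+1$ both equal $w$. By property 3, only the $r$-th argument contributes to $H'$. By property 1, the expression for $r-1$ is thus $(H+H'/\mu)(z_r)\mathbf 1\{z_r\ge0\}$.

Let $b=y_r\wedge z_{r+1}$. If $b<0$, the average over $S_r$ is zero. Otherwise it is

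$$\int_0^b\mu e^{-\mu(b-w)}\big(H(w)+H'(w)/\mu\big)\,dw=H(b),$$

since $H(0)=0$ by property 2. This proves (11), and the case $r=k$ completes the induction. ∎

### B. Computing PAoI

For integers $n_1,\dots,n_k$, write

$$[n_1,\dots,n_k](x)\triangleq\det\big[F^{(n_j-i)}(x)\big]_{i,j=1}^k.$$

**Theorem 4.** *On a line with last-hop loss, at any load,*

$$\mathbb P(\Delta\le x)=p\sum_{k\ge1}(1-p)^{k-1}\,[1,\dots,k](x),$$

$$g(x)=p^2\sum_{k\ge1}(1-p)^{k-1}\,[1,\dots,k-1,\,k+1,\,k+2](x).$$

*Hence $A_P=\int_0^\infty xg(x)\,dx\big/\int_0^\infty g(x)\,dx$. The laws of $\Delta$ and $\Delta_P$ are invariant under all permutations of $(\lambda,\mu_1,\dots,\mu_m)$.*

*Proof.* The first formula follows from (1) and Lemma 4. By Theorem 1,

$$g(x)\,dx=p^2\sum_{k\ge1}(1-p)^{k-1}\mu_m\,\mathbb P\big(G_k\in dx,\ Q_m(G_k)\ge1\big).$$

Given the history up to $G_k$, the probability that $G_{k+1}-G_k\le\varepsilon$ is $\mu_m\varepsilon\mathbf 1\{Q_m(G_k)\ge1\}+O(\varepsilon^2)$, uniformly in the state. So $\mu_m\mathbb P(G_k\in dx,\,Q_m(G_k)\ge1)/dx$ is the limit of the joint density of $(G_k,G_{k+1})$ at $(x,y)$ as $y\downarrow x$.

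By Lemma 4, $\mathbb P(G_k\le x,\,G_{k+1}\le y)$ is a determinant with $k$ columns evaluated at $x$ and one at $y$. Differentiating any of the first $k-1$ columns duplicates the next column. Hence $\partial_x\partial_y$ shifts only the last two columns, and the limit is $[1,\dots,k-1,k+1,k+2](x)$.

Finally, $F$ is symmetric in the rates. ∎

The symmetry is an age counterpart of Weber's interchangeability of exponential servers [19]. Also, by [20], $G_k$ is distributed as the largest eigenvalue of $ZZ^*$, where $Z$ is an $(m+1)\times k$ matrix of independent centered complex Gaussians with row variances $1/\lambda,1/\mu_1,\dots,1/\mu_m$. The stationary age is therefore distributed as the largest eigenvalue of a Wishart matrix with a geometric number of samples.

*Remark.* For $p=1$, only the term $k=1$ remains, and $g=(F')^2-FF''$. Integration by parts gives $\nu=2\int(F')^2$ and $\nu A_P=\frac12+2\int x(F')^2$. With all rates equal to $1$, these become

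$$\nu=\nu_m\triangleq\binom{2m}{m}4^{-m},\qquad A_P=m+\frac12+\frac1{2\nu_m}.\tag{12}$$

For $m=2$ we get $A_P=23/6$, in agreement with [8, Corollary 1].

## VI. Age on a Line with Arbitrary Losses

Now let every hop have its own loss probability. Then $p$ is the product of the success probabilities, and $\beta=\sum_i1/\mu_i$.

We may draw each packet's fate when it is generated, without changing the law of the LGFS system. Call a scheduler *clairvoyant* if it sees these fates. It may reorder or drop packets, but it may not copy them or change their fates.

**Theorem 5.** *On a line, the least average age of a clairvoyant scheduler is $\alpha+\beta$. If $\lambda_i\le\mu_i$ for all $i$, then LGFS satisfies*

$$1\le\frac{A_{av}}{\alpha+\beta}\le1+\frac{\sqrt\pi}{2}\approx1.886.$$

*The upper constant is sharp. For unit rates and last-hop loss with $p=1/m$, the ratio tends to $1+\sqrt\pi/2$ as $m\to\infty$. In this case $\Delta/m$ converges in distribution to $(1+\sqrt\xi)^2$, where $\xi$ is exponential with mean $1$.*

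*Proof.* Under any scheduler, delivering a packet generated after time $s$ requires the generation of a surviving packet, followed in order by ticks at nodes $1,\dots,m$. The age is therefore stochastically at least a sum of independent exponentials with rates $\sigma,\mu_1,\dots,\mu_m$, whose mean is $\alpha+\beta$.

A clairvoyant scheduler attains this value by dropping doomed packets at the source and using LGFS on the rest, by [6] or by Theorem 4 with $p=1$. The upper bound follows from (10) and $2\sqrt{\alpha\beta}\le\alpha+\beta$.

In the stated example, $\alpha=\beta=m$. We use Rost's theorem [21] in its queueing form. For $n$ unit-rate exponential servers in series, with all packets initially at the first, the departure time of packet $\lfloor yn\rfloor$, divided by $n$, converges in probability to $(1+\sqrt y)^2$ for each $y>0$. Counting the source as a server, we get $G_{\lfloor ym\rfloor}/m\to(1+\sqrt y)^2$.

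Now $K/m$ converges in distribution to $\xi$. Also, $K$ is independent of $(G_k)$, and $G_k$ increases with $k$. Hence $G_K/m$ converges in distribution to $(1+\sqrt\xi)^2$. Fatou's lemma gives $\liminf A_{av}/m\ge2+\sqrt\pi$, which matches (10). ∎

A load condition is necessary. In (7), the ratio $A_{av}/(\alpha+\beta)$ tends to $1/p$ as $\lambda\to\infty$.

We can now measure the value of stale packets. The *discarding* policy keeps only the freshest packet at each node. In a single queue its average age is $(\lambda+\mu)/(p\lambda\mu)$, as follows from the multi-source formula of [22] by treating lost packets as a second source. By (7), this is less than twice the LGFS value. No such constant exists for lines.

**Corollary 1.** *For unit rates and last-hop loss with $p=1/m$, LGFS has average age at most $(2+\sqrt\pi)m$, while discarding has average age at least $\frac{\sqrt\pi}{2}m^{3/2}$.*

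*Proof.* The first claim is (10). For the second, ignore the final losses for the moment. Under either policy, a tick of node $i$ makes the freshest time stamp that has left node $i$ equal to the freshest one that has reached it. The two policies therefore have the same lossless age process.

Under discarding, packets leave in order of generation, so all departures are informative. By (12), their rate is $\nu_m\le1/\sqrt{\pi m}$. After the final losses, deliveries have rate $p\nu_m$.

The age is at least the time since the last delivery. By Jensen's inequality, the time average of this quantity is at least $1/(2p\nu_m)\ge\frac{\sqrt\pi}{2}m^{3/2}$. ∎

## VII. Numerical Results

The table evaluates (7), (10) and (12) for lines with unit rates. The entries are computed from the formulas, not simulated.

| $m$ | $p$ | Clairvoyant age $\alpha+\beta$ | $A_{av}$ | Bound (10) on $A_{av}$ | $A_P$ |
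|---|---|---|---|---|---|
| 1 | 0.1 | 11 | 13.16 | 16.60 | 14.74 |
| 1 | 0.5 | 3 | 3.41 | 5.51 | 4.12 |
| 1 | 1 | 2 | 2 | 3.77 | 2.50 |
| 2 | 1 | 3 | 3 | 5.51 | 3.83 |
| 10 | 1 | 11 | 11 | 16.60 | 13.34 |

The bound is conservative in these cases. It becomes tight when the line is long and the last hop is very lossy. For $m=100$, unit rates and $p=0.01$, the average age of LGFS lies between $200$ and $378$, wherever the losses occur. If they occur on the last hop, the average age under discarding exceeds $886$.

## VIII. Conclusion

In a lossy Jackson network under preemptive LGFS, the age and peak age distributions are determined by the first delivery from the empty state. When no node is overloaded, both means are bounded in terms of the generation rate and total service time of the surviving packets. On such a line, keeping stale packets brings the average age within the sharp factor $1+\sqrt\pi/2$ of clairvoyant scheduling, while discarding them can lose an unbounded factor. For general loss patterns, Theorem 1 reduces both distributions to the transient law of a single queue-length chain, but we have not found that law in closed form.
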